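\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dW}{d_{\rm W}}

\begin{document}

\title{On the Exact $L_1$ Error of Incomplete \mbox{U-statistics}\\
with an Arbitrary Integrable Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider incomplete U-statistics based on $n$ observations and $N$ randomly
selected terms, assuming only that the kernel is integrable. When $N\to\infty$
and $N/n^2\to0$, we approximate the statistic in Wasserstein distance by an
explicit sum of independent variables, with a relative error that vanishes
uniformly over all kernels and all distributions. This replaces the upper bound
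of D\"urre and Paindaveine on the $L_1$ error by an asymptotic equivalent, and
it provides limit laws under infinite variance. The condition $N/n^2\to0$
cannot be dropped. We also give matching finite-sample upper and lower bounds
on the $L_1$ error. The main theorem covers the three classical sampling
schemes.
\end{abstract}

\section{Introduction}
\label{secIntro}

Let $X_1,X_2,\ldots$ be independent observations with distribution $P$ on a
space $\mathcal X$. Fix an integer $\ell\ge2$ and a symmetric kernel
$h:\mathcal X^\ell\to\mathbb R$ that is $P^\ell$-integrable and not almost
surely constant. The classical estimator of $\theta:=\E[h(X_1,\ldots,X_\ell)]$
is the U-statistic $U_n$ of Hoeffding~\cite{Hoe48}, the average of $h(X_I)$
over all subsets $I$ of $[n]:=\{1,\ldots,n\}$ with $\ell$ elements, where
$X_I:=(X_i)_{i\in I}$. A cheaper estimator, due to Blom~\cite{Blom}, is the
\emph{incomplete U-statistic}
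\begin{equation}
\label{UnN}
U_{n,N}:=\frac1N\sum_I\alpha_I\,h(X_I),
\end{equation}
in which $\alpha_I\in\{0,1\}$ records whether $I$ is among $N$ subsets drawn
uniformly without replacement, independently of the data.

For square-integrable kernels, the limit laws of $U_{n,N}$ were found by
Janson~\cite{Jan}. Later work includes Gaussian approximations~\cite{CK,LT} and
concentration inequalities~\cite{Ke,Mau}, again with at least two moments.
Poisson limits for incomplete counting statistics appear in~\cite{BE}, and
stable limits for complete U-statistics, under assumptions on the tails,
in~\cite{DDMS,HW}. Incomplete U-statistics with infinite variance were studied
by D\"urre and Paindaveine~\cite{DP}. Their Theorem~2.1 states that, if $h$ has
a finite moment of order $p\ge1$ and $c_n\to\infty$, then
\begin{equation}
\label{DPbound}
\E|U_{n,N}-\theta|
=O\bigg(\frac{c_n^{(2-p)_+/2}}{\sqrt{\min(n,N)}}\bigg)+o\big(c_n^{1-p}\big).
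\end{equation}
For $p<2$, they deduced the rate $o(\min(n,N)^{-(p-1)/p})$ and conjectured that
it is exact.

In this paper, we evaluate the left-hand side of~\eqref{DPbound} for each
kernel. We construct an explicit sum $V$ of independent variables such that
\begin{equation}
\label{intro}
\bigg|\frac{\E|V/N|}{\E|U_{n,N}-\theta|}-1\bigg|
\le C_\ell\bigg\{\Big(\frac{N}{n^2}\Big)^{1/12}+\frac1{N^{1/4}}\bigg\},
\end{equation}
where $C_\ell$ depends on $\ell$ only. The whole distribution of
$U_{n,N}-\theta$ is approximated with the same relative accuracy. No moment
beyond the first, no regularity of the tails and no non-degeneracy is required,
and $h$ and $P$ may change with $n$. For $\ell=2$, the condition $N/n^2\to0$
just says that a vanishing fraction of the terms is computed. As for the
conjecture, we show that the rate of~\cite{DP} is the best one valid for all
kernels with $p$ moments. When $N\gg n$, however, kernels with the same tail
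index can have polynomially different errors.

The closest earlier results valid for all kernels are the two-sided moment
bounds for generalized U-statistics of Klass and Nowicki~\cite{KN97,KN00},
Gin\'e, Lata{\l}a and Zinn~\cite{GLZ}, and Rzeszut~\cite{Rz}. These hold up to
multiplicative constants. Our two-sided bound is their counterpart for random
designs, and we borrow from them the ideas of truncating at levels that depend
on the observations and of splitting the kernel into $L_1$, $L_2$ and
$L_1(L_2)$ parts. The main contribution here is the approximation
behind~\eqref{intro}, which removes the constants. Its proof interpolates
between Poisson intensities, a device familiar from diluted spin
systems~\cite{FL}.

Section~\ref{secMain} states and proves the main theorem.
Section~\ref{secRates} derives consistency rates and limit approximations.
Section~\ref{secSampling} treats sampling with replacement and Bernoulli
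sampling, and Section~\ref{secEx} works out three examples.

\section{An equivalent of the $L_1$ distance between $U_{n,N}$ and $\theta$}
\label{secMain}

Throughout this section, $n>2\ell$ and $1\le N\le n(n-1)/4$. We put
$$
p_n:=\frac{N}{\binom n\ell}\le\frac12,\qquad
\lambda:=\frac{\ell N}{n}=p_n\binom{n-1}{\ell-1},\qquad
\delta_n:=\Big(\frac{4N}{n^2}\Big)^{1/4}\le1,
$$
so that an observation enters $\lambda$ terms on average. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\ell$.
We write $X$, $Y$ and $Z$ for independent variables with distributions $P$,
$P^{\ell-1}$ and $P^\ell$. The Wasserstein distance $\dW(\xi,\xi')$ is the
supremum of $|\E f(\xi)-\E f(\xi')|$ over all $f\in C^1(\mathbb R)$ with
$|f'|\le1$. It dominates $|\E|\xi|-\E|\xi'||$. With the convex function
$\rho(u):=u^2/(1+|u|)$, define for $m>0$ the norm
$$
K_m(\xi):=\inf\{t>0:\ m\,\E\rho(\xi/t)\le1\},
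$$
a version of the $K$-function of Klass~\cite{Kl}.

In the theorem, $g:=h-\theta$. For later use, the definitions and lemmas below
allow any symmetric integrable $g$ that is not almost surely zero. Discarding a
null set, we assume that $g(x,Y)$ is integrable for all $x$. Let
$$
\mu:=\E g(Z),\quad g_1(x):=\E g(x,Y)-\mu,\quad
\sigma(x):=K_\lambda(g(x,Y)),\quad s(x):=\sigma(x)+\lambda|g_1(x)|.
$$
The function $s$ measures the influence of one observation on the sum
in~\eqref{UnN}. With $M_t(z):=\max\{t,s(z_1),\ldots,s(z_\ell)\}$, define
\begin{equation}
\label{defb}
b:=\inf\bigg\{t>0:\ n\,\E\rho\Big(\frac{s(X)}t\Big)\le1
\ \text{ and }\ N\,\E\rho\Big(\frac{g(Z)}{M_t(Z)}\Big)\le1\bigg\}.
\end{equation}
Then $0<b<\infty$, both constraints hold at $t=b$, and $b$ is positively
homogeneous in $g$.

Fix $\delta\in[\delta_n,1]$ and let $A:=\{x:s(x)>\delta b\}$ be the set of
influential values. Let $B$ be the set of $z\in\mathcal X^\ell$ with exactly
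one coordinate in $A$, and $D$ the set of those with at least two. Take copies
$Y^{ij}$ of $Y$, copies $Z^j$ of $Z$, and Poisson variables $\Pi$ with mean $N$
and $\Pi_i$ with mean $\lambda$, all independent of each other and of the data.
Define $V:=\tilde V-\E\tilde V$, where
\begin{equation}
\label{defV}
\tilde V:=\sum_{j=1}^{\Pi}(g\I_{B^c})(Z^j)+\sum_{i=1}^n\xi_i,\qquad
\xi_i:=
\begin{cases}
\sum_{j=1}^{\Pi_i}(g\I_B)(X_i,Y^{ij})&\text{if }X_i\in A,\\[1mm]
\lambda\{\mu+g_1(X_i)\}&\text{if }X_i\notin A.
\end{cases}
\end{equation}
The $\xi_i$'s are i.i.d.\ and independent of the first, compound Poisson, sum.
An ordinary observation contributes its H\'ajek projection, whereas an
influential one contributes a cluster of kernel values.

\begin{theorem}
\label{TheorMain}
Let $h$ be integrable, $n>2\ell$, $1\le N\le n(n-1)/4$ and
$\delta\in[\delta_n,1]$. Then
\begin{itemize}
\item[(i)] $\E|U_{n,N}-\theta|\asymp b/N$;
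\item[(ii)] $\dW(U_{n,N}-\theta,\,V/N)\lesssim
(\delta^{1/3}+N^{-1/4})\,\E|U_{n,N}-\theta|$.
\end{itemize}
In particular, \eqref{intro} holds for $\delta=\delta_n$.
\end{theorem}

We need five lemmas. The first one collects classical facts.

\begin{lemma}
\label{LemK}
Let $\xi$ be integrable and $0<m\le m'$.
\begin{itemize}
\item[(i)] $K_m(\xi)\le\min\{m\E|\xi|,(m\E\xi^2)^{1/2}\}$ and
$\sqrt{m'/m}\,K_m(\xi)\le K_{m'}(\xi)\le(m'/m)K_m(\xi)$.
\item[(ii)] If $t\ge K_m(\xi)$, then $m\E[|\xi|\I[|\xi|>t]]\le2t$ and
$m\E[\xi^2\I[|\xi|\le t]]\le2t^2$.
\item[(iii)] For independent copies $\xi^1,\ldots,\xi^m$ of $\xi$, the mean $q$
of $(\sum_i(\xi^i)^2)^{1/2}$ satisfies $K_m(\xi)\le q\le4K_m(\xi)$. If
$\E\xi=0$, then $\E|\sum_i\xi^i|\asymp K_m(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i)--(ii) follow from $\frac12\min(|u|,u^2)\le\rho(u)\le\min(|u|,u^2)$
and from $c\rho(u)\le\rho(cu)\le c^2\rho(u)$ for $c\ge1$. Splitting $\xi$ at
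level $K_m(\xi)$ and using (ii) gives $q\le4K_m(\xi)$. By symmetry and Jensen's
inequality,
$$
q=m\E\bigg[\frac{(\xi^1)^2}{(\sum_i(\xi^i)^2)^{1/2}}\bigg]
\ge m\E\bigg[\frac{\xi^2}{|\xi|+q}\bigg]=qm\,\E\rho(\xi/q),
$$
so that $K_m(\xi)\le q$ (here and below, $0/0:=0$). The last claim follows from
the Marcinkiewicz--Zygmund inequality.
\end{proof}

For a symmetric kernel $u$, let $U_n(u)$ be the complete U-statistic, and put
$$
u_1(x):=\E u(x,Y)-\E u,\qquad
\Delta(u):=N\{U_n(u)-\E u\}-\lambda\sum_{i=1}^nu_1(X_i).
$$
Clearly, $\E|\Delta(u)|\lesssim N\E|u|$. Hoeffding's variance
formula~\cite{Hoe48} gives $\E\Delta(u)^2\lesssim(N/n)^2\E u^2$. It also shows
that a U-statistic of order $k$ with kernel $u$, based on $m$ observations, has
variance at most $(k/m)\E u^2$.

\begin{lemma}
\label{LemDec}
Assume that $b=1$. Write $M:=M_1$, $F:=\{|g|>M\}\cup D$, $g^*:=g\I_F$ and
$g^\circ:=g-g^*$.
\begin{itemize}
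\item[(i)] $P(A)\le N^{-1/2}$, $\E s(X)\le2\delta$, $NP^\ell(D)\lesssim1$ and
$N\E[\sum_ks(Z_k)\I_D(Z)]\lesssim\delta$.
\item[(ii)] $N\E|g^*|\lesssim1$ and $N\E[(g^\circ)^2/M]\lesssim1$.
\item[(iii)] We have $g^\circ(z)=\bar g(z)+\sum_{k}r(z_k;z_{-k})$, where
$z_{-k}$ omits the $k$th coordinate, $\bar g$ and $r(x;\cdot)$ are symmetric,
and
$$
N\E\bar g^2\lesssim1,\qquad
R:=\E\|r(X;\cdot)\|_{L_2(P^{\ell-1})}\lesssim\frac1{n\sqrt\lambda}.
$$
In particular, $\E|g|\lesssim N^{-1/2}$.
\item[(iv)] $\E|\Delta(g^\circ)|\lesssim\sqrt N/n$ and
$N\E|U_n(g)-\mu|\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $A$, we have $\rho(s)\ge\delta s/2\ge\delta^2/2$. Since
$n\E\rho(s)\le1$ and $\delta^2\ge2\sqrt N/n$, it follows that
$$
P(A)\le\frac2{n\delta^2}\le\frac1{\sqrt N},\qquad
\E[s\I_A]\le\frac2{n\delta}\le\delta.
$$
This gives the first three claims. Separating $Z_k\notin A$ from $Z_k\in A$, we
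obtain
$$
N\E[s(Z_k)\I_D]\lesssim\delta+NP(A)\E[s\I_A]
\le\delta+\frac{4N}{n^2\delta^3}\le2\delta.
$$

(ii) Since $s\ge\sigma$, we have $\lambda\E\rho(g(x,Y)/s(x))\le1$.
Distinguishing which term attains the maximum $M$ therefore yields
$$
N\E\Big[\frac{g^2}{M+|g|}\Big]=N\E[M\rho(g/M)]
\le1+\frac{\ell N}\lambda\E[s\I[s>1]]\le3.
$$
This bounds $N\E[(g^\circ)^2/M]$ and $N\E[|g|\I[|g|>M]]$. The rest of $g^*$
contributes at most $N\E[M\I_D]$, which is $\lesssim1$ by (i).

(iii) Take $\bar g:=g^\circ\I[M=1]$ and $r(x;y):=g^\circ(x,y)\I[s(x)>1]$.
Outside $D$, at most one coordinate has $s>1$, which proves the identity. The
bound on $\bar g$ follows from (ii). Where $r(x;y)\ne0$, we have
$|g(x,y)|\le s(x)$. Hence Lemma~\ref{LemK}(ii) gives
$\lambda\E r(x;Y)^2\le2s(x)^2\I[s(x)>1]$, and the bound on $R$ follows from
$n\E[s\I[s>1]]\le2$.

(iv) First, $\E|\Delta(\bar g)|\lesssim\sqrt N/n$. Let $U^{(i)}$ be the
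complete U-statistic with kernel $r(X_i;\cdot)$ based on the other $n-1$
observations, and let $\tilde r(y):=\E r(X_1;y,X_3,\ldots,X_\ell)$. Then
$$
\Delta(g^\circ-\bar g)=\lambda\sum_i\{U^{(i)}-\E[U^{(i)}|X_i]\}
-(\ell-1)\lambda\sum_i\{\tilde r(X_i)-\E\tilde r\}.
$$
The variance bound, applied given $X_i$, shows that each term of the first sum
has $L_1$ norm $\lesssim R/\sqrt n$. Minkowski's inequality gives
$\|\tilde r\|_{L_2}\le R$, so the second sum has $L_2$ norm at most $\sqrt nR$.
Thus $\E|\Delta(g^\circ-\bar g)|\lesssim\lambda\sqrt nR\lesssim\sqrt N/n$.
Finally, $\E|\Delta(g^*)|\lesssim1$ and
$\E|\lambda\sum_ig_1(X_i)|\lesssim K_n(s)\le1$, which proves the last claim.
\end{proof}

The next lemma will let us change the sampling scheme.

\begin{lemma}
\label{LemWeights}
Let $(\beta_I)$ be integer-valued, independent of the data, and exchangeable
under all permutations of the $\binom n\ell$ subsets. Let $\bar\beta$ be their
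average and $v:=\E\beta_I^2/p_n$. Then
$\E|\sum_I(\beta_I-\bar\beta)g(X_I)|\lesssim(v+\sqrt v)\,b$.
\end{lemma}

\begin{proof}
Assume that $b=1$. The variables $\tilde\beta_I:=\beta_I-\bar\beta$ satisfy
$\E|\tilde\beta_I|\le2vp_n$ and $\E\tilde\beta_I^2\le vp_n$. As they are
exchangeable and sum to zero,
$\E(\sum_I\tilde\beta_Ia_I)^2\le2vp_n\sum_Ia_I^2$ for all real arrays $(a_I)$.
By Lemma~\ref{LemDec}, $g^*$ thus contributes $\lesssim v$ and $\bar g$
contributes $\lesssim\sqrt v$. What remains is
$\sum_i\sum_{I\ni i}\tilde\beta_I\,r(X_i;X_{I\setminus\{i\}})$. Given $X_i$,
the inner sum has second moment at most $2v\lambda\|r(X_i;\cdot)\|_{L_2}^2$.
This part therefore contributes $\lesssim n\sqrt{v\lambda}\,R\lesssim\sqrt v$.
\end{proof}

The last two lemmas concern i.i.d.\ Poisson weights $\pi_I$ with mean $p_n$,
independent of the data. Let $\Omega$ be the event that $\pi_I=0$ whenever
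$|I\cap[\ell]|\ge2$. Then
\begin{equation}
\label{Omega}
\Pr(\Omega^c)\le-\log\Pr(\Omega)\le p_n\binom\ell2\binom{n-2}{\ell-2}
\lesssim\frac N{n^2}.
\end{equation}

\begin{lemma}
\label{LemLower}
With $Q:=(\sum_I\pi_Ig(X_I)^2)^{1/2}$, we have
$b\lesssim\E Q+K_n(\lambda g_1)$.
\end{lemma}

\begin{proof}
We use twice the identity $\E[\pi_I\phi(\pi_I)]=p_n\E\phi(\pi_I+1)$.

Let $n_1:=\lfloor n/2\rfloor$. For $i\le n_1$, define $Q_i$ like $Q$, using
only the subsets with $I\cap[n_1]=\{i\}$. Their total intensity is
$\asymp\lambda$. Put $q(x):=\E[Q_i|X_i=x]$ and fix one such $I$. Writing
$Q_i=Q_i^2/Q_i$ gives
$$
q(x)\asymp\lambda\,
\E\bigg[\frac{g(X_I)^2}{(g(X_I)^2+Q_i^2)^{1/2}}\,\bigg|\,X_i=x\bigg].
$$
By~\eqref{Omega}, with probability $\gtrsim1$ all subsets in $Q_i$ that meet
$I\setminus\{i\}$ have weight zero. The remaining terms of $Q_i$ are
independent of this event and of $X_{I\setminus\{i\}}$. Jensen's inequality
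yields $q(x)\gtrsim\lambda\E[g(x,Y)^2/(|g(x,Y)|+q(x))]$, and hence
$\sigma(x)\lesssim q(x)$. Since $Q^2\ge\sum_{i\le n_1}Q_i^2$, Jensen's
inequality given $X_1,\ldots,X_{n_1}$ and Lemma~\ref{LemK} show that
$$
\E Q\ge\E\Big(\sum_{i\le n_1}q(X_i)^2\Big)^{1/2}\gtrsim K_n(\sigma).
$$
Thus $K_n(s)\lesssim\E Q+K_n(\lambda g_1)$, which handles the first constraint
in~\eqref{defb}.

Now let $q_0:=\E Q$. On $\Omega$, we have $Q\le Q'_0+\sum_{k\le\ell}Q'_k$,
where $Q'_0$ uses the subsets disjoint from $[\ell]$ and $Q'_k$ those with
$I\cap[\ell]=\{k\}$. These variables and the data are jointly independent of
$\Omega$. Given $X_{[\ell]}$, their means are at most $q_0$ and, by
Lemma~\ref{LemK}(ii), $4\sigma(X_k)$. So, for every $t\ge q_0$,
$$
q_0=N\E\bigg[\frac{g(X_{[\ell]})^2}{(g(X_{[\ell]})^2+Q^2)^{1/2}}\bigg]
\gtrsim N\E\bigg[\frac{g^2}{|g|+M_t}\bigg]\ge tN\,\E\rho(g/M_t).
$$
The second constraint in~\eqref{defb} therefore holds for some $t\lesssim q_0$.
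\end{proof}

We come to the central estimate.

\begin{lemma}
\label{LemInterp}
With $S^\pi:=\sum_I\pi_Ig(X_I)-N\mu$, we have
$\dW(S^\pi,V)\lesssim\delta^{1/3}b$.
\end{lemma}

\begin{proof}
Assume that $b=1$. Fix $\varepsilon\in(0,1]$ and $f\in C^1$ with $|f'|\le1$.

\emph{Step 1: interpolation.} The Poisson sums in~\eqref{defV} have total mean
$N\E[g\I_{B^c}]+(n\lambda/\ell)\E[g\I_B]=N\mu$. Hence $V$ equals these sums
plus $L-N\mu$, where
$$
L:=\lambda\sum_i\{c(X_i)-\E c(X)\},\qquad c(x):=\I_{A^c}(x)\,\E g(x,Y).
$$
For $\tau\in[0,1]$, give the $\pi_I$'s mean $\tau p_n$, multiply the means of
$\Pi$ and of the $\Pi_i$'s by $1-\tau$, and let
\begin{align*}
W=W_\tau:={}&\sum_I\pi_Ig(X_I)+\sum_{j\le\Pi}(g\I_{B^c})(Z^j)
+\sum_i\I_A(X_i)\sum_{j\le\Pi_i}(g\I_B)(X_i,Y^{ij})\\
&+(1-\tau)L-N\mu+\varepsilon\Big\{\zeta_0+\sum_is(X_i)\zeta_i\Big\},
\end{align*}
where the $\zeta_i$'s are further independent standard normal variables. By
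Lemma~\ref{LemK}(iii), the last term has $L_1$ norm at most $5\varepsilon$. Up
to this term, $W_1$ is $S^\pi$ and $W_0$ is $V$.

Given the data, the three Poisson sums form a compound Poisson variable with
L\'evy measure $\tau\Lambda+(1-\tau)\Lambda'$, where $\Lambda$ comes from the
first sum and $\Lambda'$ from the other two. Therefore,
$$
\frac{d}{d\tau}\E f(W)
=\E\Big[\int\{f(W+u)-f(W)\}(\Lambda-\Lambda')(du)-Lf'(W)\Big].
$$
Differentiation under the expectation is allowed because
$\int|u|(\Lambda+\Lambda')(du)+|L|$ is integrable.

For $z\in\mathcal X^\ell$ and $J\subset[\ell]$, let $\E_J$ denote expectation
given $X_k=z_k$, $k\in J$. Let $O:=\{k\}$ if $z_k$ is the only coordinate of
$z$ in $A$, and $O:=\emptyset$ if $z\notin B$. Put
$\phi_z(w):=f(w+g(z))-f(w)$. By symmetry in the observations and
$n\lambda=\ell N$, the derivative equals $N\int\Psi\,dP^\ell$, with
\begin{equation}
\label{Psi}
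\Psi(z):=(\E_{[\ell]}-\E_O)\phi_z(W)
-g(z)\sum_{k:\,z_k\notin A}(\E_{\{k\}}-\E_\emptyset)f'(W).
\end{equation}
Here, $\E_{[\ell]}$ comes from $\Lambda$, $\E_O$ from $\Lambda'$, and the last
sum from $L$.

\emph{Step 2: the effect of conditioning.} For $k\le\ell$, let $T_k(x)$ be the
sum of the following terms of $W$, evaluated at $X_k=x$:
\begin{itemize}
\item[(a)] the terms $\pi_Ig(X_I)$ with $I\cap[\ell]=\{k\}$, whose total
intensity is $\tau\lambda'$ with $\lambda'\le\lambda$;
\item[(b)] the cluster with index $i=k$, and $(1-\tau)\lambda c(x)$;
\item[(c)] the term $\varepsilon s(x)\zeta_k$.
\end{itemize}
With the constant $a:=\{\tau\lambda'+(1-\tau)\lambda\}\mu$, we claim that
\begin{equation}
\label{star}
\E|T_k(x)-a|\lesssim s(x).
\end{equation}
Split $g(x,\cdot)$ at level $\sigma(x)$ and use Lemma~\ref{LemK}(ii). The large
values contribute $\lesssim\sigma(x)$ to $\E|T_k(x)-\E T_k(x)|$. The small
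values give the cluster a variance at most $2\sigma(x)^2$. They give (a) a
variance at most $2\sigma(x)^2\{1+\lambda(\ell-1)/(n-\ell)\}\lesssim\sigma(x)^2$,
as one sees by conditioning on the data and using the variance bound for
U-statistics. Thus $\E|T_k(x)-\E T_k(x)|\lesssim s(x)$. Moreover, by the same
splitting and the Cauchy--Schwarz inequality,
\begin{align*}
|\E T_k(x)-a|&\le\lambda|g_1(x)|+\lambda\I_A(x)\E|(g\I_D)(x,Y)|\\
&\le\lambda|g_1(x)|+2\sigma(x)+\sigma(x)\sqrt{2\lambda\ell P(A)}.
\end{align*}
Since $\lambda P(A)\le\ell\sqrt N/n\le\ell$, this proves~\eqref{star}.

For $J\subset[\ell]$, put $G_J:=\varepsilon\{\zeta_0+\sum_{k\in J}s(z_k)\zeta_k\}$
and $\phi^J(w):=\E\phi(w+G_J)$. For bounded continuous $\phi$ and
$J\subset J'\subset[\ell]$, we then have
\begin{equation}
\label{cond}
|(\E_{J'}-\E_J)\phi(W)|\lesssim
\|(\phi^J)'\|_\infty\sum_{k\in J'\setminus J}\{s(z_k)+\delta\}
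+\delta\|\phi^J\|_\infty.
\end{equation}
Indeed, realize the two conditional laws by substituting $z_k$ for $X_k$ in
$W$, for $k\in J'$ and for $k\in J$ respectively. Both resulting variables
contain the summand $G_J$, which is independent of all their other terms.
Integrating it out replaces $\phi$ by $\phi^J$. On $\Omega$, the two variables
differ by $\sum_{k\in J'\setminus J}\{T_k(z_k)-T_k(X_k)\}$. So \eqref{cond}
follows from~\eqref{star}, from $\E s(X)\le2\delta$, and from
$\Pr(\Omega^c)\lesssim N/n^2\le\delta$.

\emph{Step 3: bounding the derivative.} If $G_J$ has standard deviation
$\kappa$, then $|(f^J)''|\lesssim1/\kappa$ and $|(f^J)'''|\lesssim1/\kappa^2$.
Always $\kappa\ge\varepsilon$. By~\eqref{cond}, each term of the sum
in~\eqref{Psi} is therefore $\lesssim\delta/\varepsilon$ in absolute value.
Also, $|\phi_z^O|\le|g(z)|$ and
$|(\phi^O_z)'|\lesssim\min(1,|g(z)|/\varepsilon)$. If $z\notin D$, then
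$s(z_k)\le\delta$ for all $k\notin O$. Hence, for every $z$,
$$
|\Psi(z)|\lesssim\frac\delta\varepsilon|g(z)|
+\I_D(z)\Big\{\delta+\sum_ks(z_k)\Big\},
$$
and Lemma~\ref{LemDec}(i)--(ii) yields
$N\int_F|\Psi|\,dP^\ell\lesssim\delta/\varepsilon$.

Outside $F$, we need a cancellation. There, at most one coordinate is in $A$.
With $\psi_z:=\phi_z-g(z)f'$, we can thus rewrite~\eqref{Psi} as
\begin{equation}
\label{Psi2}
\Psi(z)=(\E_{[\ell]}-\E_O)\psi_z(W)
+g^\circ(z)\Big\{\E_{[\ell]}-\E_\emptyset
-\sum_{k=1}^\ell(\E_{\{k\}}-\E_\emptyset)\Big\}f'(W).
\end{equation}
For such $z$, the standard deviation of $G_O$ is at least $\varepsilon M(z)$;
this is why the noise was weighted by $s$. By Taylor's formula, both
$|\psi_z^O|$ and $|(\psi_z^O)'|$ are $\lesssim g(z)^2/\{\varepsilon^2M(z)\}$.
By~\eqref{cond} and Lemma~\ref{LemDec}(ii), the first term of~\eqref{Psi2}
then contributes $\lesssim\delta/\varepsilon^2$ to
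$|N\int_{F^c}\Psi\,dP^\ell|$. By symmetry in the observations, $N$ times the
integral of the second term is exactly $\E[f'(W)\Delta(g^\circ)]$. By
Lemma~\ref{LemDec}(iv), its absolute value is $\lesssim\sqrt N/n\le\delta$.

Integrating over $\tau$, we obtain
$\dW(S^\pi,V)\lesssim\varepsilon+\delta/\varepsilon^2$. It remains to take
$\varepsilon=\delta^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TheorMain}]
Here, $\mu=0$. Write $S:=N(U_{n,N}-\theta)=\sum_I\alpha_Ig(X_I)$ and
$e:=\E|S|$.

(i) Since $S=\sum_I(\alpha_I-\bar\alpha)g(X_I)+NU_n(g)$,
Lemma~\ref{LemWeights} with $v=1$ and Lemma~\ref{LemDec}(iv) give
$e\lesssim b$. For the converse, we bound the two terms in
Lemma~\ref{LemLower}.

The conditional mean of $S$ given the data is $NU_n(g)$, so
$N\E|U_n(g)|\le e$. Let $NU_n(g)=\sum_{j=1}^\ell H_j$ be the Hoeffding
decomposition, in which $H_1=\lambda\sum_ig_1(X_i)$. We isolate $H_1$ by a
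standard argument. Resample each observation independently with probability
$1-t$, and take the conditional mean given the original sample. This shows that
$\E|\sum_jt^jH_j|\le e$ for $t\in[0,1]$. Inverting the Vandermonde system at
$t=1/\ell,2/\ell,\ldots,1$ gives $\E|H_1|\lesssim e$, that is,
$K_n(\lambda g_1)\lesssim e$.

Next, draw $2N\le\binom n\ell$ subsets $I_1,\ldots,I_{2N}$ without replacement,
and let $a_k:=g(X_{I_k})$. Swapping $I_k$ and $I_{N+k}$ preserves the joint
law, so Khinchin's inequality gives
$\E(\sum_{k\le N}(a_k-a_{N+k})^2)^{1/2}\lesssim e$. Given the data and
$I_1,\ldots,I_N$, the $a_{N+k}$'s have a common mean $\bar a$, and
$N\E|\bar a|\le e$. By Jensen's inequality,
$$
\E\Big(\sum_{k\le N}a_k^2\Big)^{1/2}\lesssim e+\sqrt N\,\E|\bar a|\le2e.
$$
By \cite[Theorem~4]{Hoe63}, the mean of a continuous concave function of a
sample sum does not increase when one samples with replacement instead of
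without. If we then replace the number of draws $N$ by a Poisson variable $\Pi$
with mean $N$, subadditivity of the square root shows that the left-hand side
grows by a factor at most $\E\lceil\Pi/N\rceil\le2$. The resulting counts are
distributed as $(\pi_I)$. Hence $\E Q\lesssim e$, and $b\lesssim e$.

(ii) Take an infinite i.i.d.\ sequence of uniform subsets. Let $\alpha'_I$ and
$\pi_I$ count the occurrences of $I$ among the first $N$ and the first $\Pi$
draws, and let $\alpha_I$ indicate the first $N$ distinct subsets. Given $\Pi$,
the variable $|\alpha_I'-\pi_I|$ is binomial with $|\Pi-N|$ trials, so that
$\E(\alpha'_I-\pi_I)^2\le p_nN^{-1/2}+p_n^2$. Moreover,
$$
\alpha_I-\alpha_I'=\{\alpha_I-\min(\alpha'_I,1)\}-(\alpha'_I-1)_+.
$$
The first term takes values in $\{0,1\}$ and has the same mean as
$(\alpha'_I-1)_+$. Thus
\begin{equation}
\label{collision}
\E(\alpha_I-\alpha'_I)^2\le2\E[\alpha'_I(\alpha'_I-1)]\le2p_n^2.
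\end{equation}
With $\beta:=\alpha-\pi$, we have
$S-S^\pi=\sum_I(\beta_I-\bar\beta)g(X_I)+(N-\Pi)U_n(g)$.
Lemmas~\ref{LemWeights} and~\ref{LemDec}(iv) now yield
\begin{equation}
\label{couple}
\E|S-S^\pi|\lesssim(N^{-1/4}+\sqrt{p_n})\,b.
\end{equation}
Since $p_n\lesssim N/n^2\le\delta^4$, the claim follows from
Lemma~\ref{LemInterp} and part (i).
\end{proof}

We do not claim that the exponent $1/12$ in~\eqref{intro} is optimal. The range
$N=o(n^2)$ in which (ii) gives a vanishing relative error, however, cannot be
enlarged to $N\sim cn^2$, for any $\ell$ and any $c\in(0,1/4)$. To see this,
let the $X_i$'s be random signs and $h(z)=\sum_{j<k}z_jz_k$. Then $g_1=0$,
$s\lesssim\sqrt\lambda$ and $b\asymp\sqrt N$. So $A$ is eventually empty, and
$V/\sqrt N$ converges in $\dW$ to a normal variable $G$. On the other hand, the
conditional mean $\sqrt NU_n$ of $S/\sqrt N$ converges in law to
$c'(\zeta^2-1)$, with $\zeta$ standard normal and $c'>0$. If
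$\dW(S,V)=o(\sqrt N)$, then Jensen's inequality and Fatou's lemma would give
$\E(c'(\zeta^2-1)-t)_+\le\E(G-t)_+$ for all $t$. This is false for large $t$.

\section{Exact consistency rates}
\label{secRates}

In this section, $g=h-\theta$ and $K_m(g):=K_m(g(Z))$. We first record an
elementary bound valid for all $N\le\binom n\ell$. Let $m:=\min(N,n^2)$, and
let $U_{n,N}(u)$ be the statistic~\eqref{UnN} with kernel $u$. The variable
$U_{n,N}(u)-U_n(u)+\Delta(u)/N$ is linear in $u$. Its $L_1$ norm is
$\lesssim\E|u|$, and its second moment is $\lesssim\E u^2/m$. Splitting $g$ at
level $K_m(g)$ therefore gives
\begin{equation}
\label{Hajek}
\E\Big|U_{n,N}-\theta-\frac\ell n\sum_{i=1}^ng_1(X_i)\Big|
\lesssim\frac{K_m(g)}m.
\end{equation}
Since $K_n(g_1)\le K_n(g)$ by Jensen's inequality, Lemma~\ref{LemK} implies
that
\begin{equation}
\label{upper}
\E|U_{n,N}-\theta|\lesssim\frac{K_{\min(n,N)}(g)}{\min(n,N)}.
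\end{equation}
Truncating $g$ at $c_n$ and using Lemma~\ref{LemK}(i) recovers~\eqref{DPbound}.
For $N>n(n-1)/4$, these are the only upper bounds we give.

The following result shows when the error is determined by the law of the
kernel, and in which sense the conjecture of~\cite{DP} is true. Write
$\bar Z_N:=N^{-1}\sum_{j\le N}g(Z^j)$ for the mean of $N$ independent copies of
the centered kernel.

\begin{corollary}
\label{CorSmall}
(i) If $n>2\ell$ and $N\le n$, then $\E|U_{n,N}-\theta|\asymp K_N(g)/N$ and
$$
\dW(U_{n,N}-\theta,\bar Z_N)\lesssim
\big(\sqrt{N/n}+N^{-1/4}\big)\,\E|\bar Z_N|.
$$
(ii) Let $p\in[1,2)$, $N=N_n\to\infty$ and $0<\eta_n\to0$. There exist a fixed
$P$ and a fixed kernel with a finite moment of order $p$ such that
$$
\limsup_{n\to\infty}
\frac{\E|U_{n,N}-\theta|}{\eta_n\min(n,N)^{-(p-1)/p}}=\infty.
$$
\end{corollary}

\begin{proof}
(i) If $b=1$, Lemma~\ref{LemDec} gives
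$K_N(g)\le N\E|g-\bar g|+(N\E\bar g^2)^{1/2}\lesssim1+\sqrt\lambda\lesssim1$.
Together with Theorem~\ref{TheorMain}(i) and~\eqref{upper}, this proves the
first claim and shows that $b\asymp K_N(g)$.

Now normalize $K_N(g)=1$. Repeat Step~1 of the proof of Lemma~\ref{LemInterp},
with $V$ replaced by $V':=\sum_{j\le\Pi}g(Z^j)$ and with the noise
$\varepsilon\zeta_0$ only. The derivative becomes
$N\int(\E_{[\ell]}-\E_\emptyset)\phi_z(W)\,dP^\ell$. With probability at least
$1-\ell\lambda$, no selected subset meets $[\ell]$, so that
$|(\E_{[\ell]}-\E_\emptyset)\phi(W)|\lesssim\lambda\|\phi^\emptyset\|_\infty$.
The set $\{|g|>1\}$ thus contributes $\lesssim\lambda$. On its complement,
write $\phi_z=\psi_z+g(z)f'$. The first part contributes
$\lesssim\lambda/\varepsilon$. The second contributes at most
$N\E|U_n(u)-\E u|\lesssim\sqrt\lambda$, where $u:=g\I[|g|\le1]$. Taking
$\varepsilon=\sqrt{N/n}$ gives $\dW(S^\pi,V')\lesssim\sqrt{N/n}$. We conclude
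by~\eqref{couple} and by the following consequence of Lemma~\ref{LemK}
(with $K_0:=0$):
\begin{equation}
\label{depois}
\E|V'-N\bar Z_N|\lesssim\E K_{|\Pi-N|}(g)\lesssim N^{-1/4}K_N(g).
\end{equation}

(ii) Take $h(z)=\sum_kz_k$ with $X$ real and symmetric, and put
$m_n:=\min(n,N)$. The error is $\gtrsim K_{m_n}(X)/m_n$. For $N\le n$, this
follows from (i), and for $N>n$ from $\E|U_{n,N}|\ge\E|U_n|$. Choose a
subsequence along which $\sum\eta_n^{p/2}<\infty$ and $\sum2/m_n\le1$. For each
$n$ in it, place mass $1/m_n$ at each of $\pm t_n$, where
$t_n:=\eta_n^{1/2}m_n^{1/p}$. Put the remaining mass at zero. Then
$\E|X|^p<\infty$ and $K_{m_n}(X)\ge t_n$, so the ratio is
$\gtrsim\eta_n^{-1/2}$ along the subsequence.
\end{proof}

When no single observation can make the tails of the kernel much heavier, the
clusters in~\eqref{defV} disappear. The decomposition into independent sampling
and projection errors, known from~\cite{Jan} under finite variance, then holds
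under a first moment.

\begin{corollary}
\label{CorDom}
Fix $h$ and $P$, and assume that
$\Pr(|g(x,Y)|>t)\le c\Pr(|g(Z)|>t)$ for some $c$ and all $x$ and $t$. Let
$\varsigma^2:=\E g_1(X)^2$, and let $\zeta$ be standard normal and independent
of $\bar Z_N$. If $N\to\infty$ and $N/n^2\to0$, then
$$
\dW\Big(U_{n,N}-\theta,\ \bar Z_N+\frac{\ell\varsigma}{\sqrt n}\,\zeta\Big)
=o\big(\E|U_{n,N}-\theta|\big).
$$
\end{corollary}

\begin{proof}
For $n\ge c\ell$, we have
$\sigma(x)\le K_{c\lambda}(g)\le\sqrt{c\ell/n}\,K_N(g)$. The function $g_1$ is
bounded and $b\ge K_n(\lambda g_1)\ge\lambda\sqrt nK_1(g_1)$, so that
$\lambda\|g_1\|_{L_\infty}=O(b/\sqrt n)$. The second constraint in~\eqref{defb}
shows that $K_N(g)\le\max(b,\|s\|_{L_\infty})$. These three bounds give
$\|s\|_{L_\infty}=O(b/\sqrt n)$ and $K_N(g)=O(b)$. Since
$\sqrt n\,\delta_n\to\infty$, the set $A$ associated with $\delta=\delta_n$ is
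eventually null, and then $V=V'+\lambda\sum_ig_1(X_i)$. It remains to apply
Theorem~\ref{TheorMain}, the bound~\eqref{depois}, and the central limit
theorem, which holds in $\dW$.
\end{proof}

\section{Other sampling schemes}
\label{secSampling}

Under \emph{sampling with replacement}, the $\alpha_I$'s in~\eqref{UnN} are the
counts of $N$ independent uniform draws. Under \emph{Bernoulli sampling}, they
are i.i.d.\ Bernoulli variables with mean $p_n$. In the latter case, the weights
no longer sum to $N$, so that one cannot center the kernel.

\begin{theorem}
Theorem~\ref{TheorMain} holds for sampling with replacement. It also holds for
Bernoulli sampling, provided that $b$ and $V$ are built from $g:=h$.
\end{theorem}

\begin{proof}
For sampling with replacement, the weights are the $\alpha'_I$'s in the proof
of Theorem~\ref{TheorMain}. That proof applies with $v\le2$ in the upper bound,
with $2N$ independent draws in the lower bound, and with $\beta=\alpha'-\pi$ in
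part (ii).

For Bernoulli sampling, $\mu=\theta$ and
$$
S:=N(U_{n,N}-\theta)=\sum_I(\alpha_I-\bar\alpha)g(X_I)
+\Big(\sum_I\alpha_I-N\Big)U_n(g)+N\{U_n(g)-\mu\}.
$$
Lemma~\ref{LemDec}(iii) gives $\E|U_n(g)|\lesssim b/\sqrt N$. With
Lemmas~\ref{LemWeights} and~\ref{LemDec}(iv), this yields
$e:=\E|S|\lesssim b$.

The proof that $K_n(\lambda g_1)\lesssim e$ is unchanged, with $U_n(g)-\mu$ in
place of $U_n(g)$. If $(\alpha''_I)$ is an independent copy of $(\alpha_I)$,
Khinchin's inequality gives
$\E(\sum_I|\alpha_I-\alpha''_I|g(X_I)^2)^{1/2}\lesssim e$. These weights are
i.i.d.\ Bernoulli with mean $2p_n(1-p_n)\ge p_n$. Lowering their mean to $p_n$
does not increase the expectation. Nor does replacing them one at a time by the
$\pi_I$'s, because the Bernoulli law maximizes the mean of a concave function
among laws on the nonnegative integers with mean $p_n$. So $\E Q\lesssim e$,
and Lemma~\ref{LemLower} gives $b\lesssim e$.

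Finally, choose i.i.d.\ pairs $(\alpha_I,\pi_I)$ with
$\alpha_I\ge\min(\pi_I,1)$, and put $\beta:=\alpha-\pi$. As
in~\eqref{collision}, $\E\beta_I^2\le2p_n^2$, and hence
$\E|\sum_I\beta_I|\le\sqrt{2p_nN}$. Lemma~\ref{LemWeights} and the bound on
$\E|U_n(g)|$ give $\E|S-S^\pi|\lesssim\sqrt{p_n}\,b$. Lemma~\ref{LemInterp}
completes the proof.
\end{proof}

\section{An illustration}
\label{secEx}

We finish with three kernels of order two whose tails are all of order
$t^{-\nu}$, with $\nu\in(1,2)$. For such tails, $K_m\asymp m^{1/\nu}$ when
$m\ge1$; constants may now depend on $\nu$. We sample without replacement, with
$n\le N=o(n^2)$. In all three cases, \eqref{DPbound} gives the same rate
$o(n^{1/p-1})$, for every $p\in[1,\nu)$.

\medskip\noindent
\emph{(a) Gini's mean difference.} Let $h(x,y)=|x-y|$ and let $P$ be the
Student distribution with $\nu$ degrees of freedom, as in the simulations
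of~\cite{DP}. Since $g_1(x)=|x|+O(1)$, we have
$b\ge\lambda K_n(g_1)\asymp\lambda n^{1/\nu}$. Theorem~\ref{TheorMain}(i)
and~\eqref{upper} then give $\E|U_{n,N}-\theta|\asymp n^{1/\nu-1}$.

\medskip\noindent
\emph{(b) A singular kernel.} Let $h(x,y)=|x-y|^{-1/\nu}$ and let $P$ be
uniform on $[0,1]$. Then $\Pr(h(x,Y)>t)\le2t^{-\nu}$ and
$\Pr(h(Z)>t)\sim2t^{-\nu}$, so Corollary~\ref{CorDom} applies, with
$\varsigma>0$. By the classical stable limit theorem, $N^{1-1/\nu}\bar Z_N$
converges in law, together with its first absolute moment, to the centered
stable variable $S_\nu$ with L\'evy measure $2\nu u^{-\nu-1}du$ on
$(0,\infty)$. With $\zeta$ independent of $S_\nu$, we obtain
$$
\E|U_{n,N}-\theta|\sim
\E\Big|\frac{2\varsigma}{\sqrt n}\,\zeta+N^{1/\nu-1}S_\nu\Big|.
$$
For instance, if $\nu=3/2$ and $N\sim n^{3/2}$, then
$\sqrt n(U_{n,N}-\theta)$ converges in $\dW$ to $2\varsigma\zeta+S_{3/2}$.

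\medskip\noindent
\emph{(c) A signed kernel.} Let $h(x,y)=x\,{\rm sign}(y)+y\,{\rm sign}(x)$,
with $P$ as in (a). Here $\theta=0$, $g_1=0$, and $|g(x,y)|=|x|+|y|$ almost
surely. Thus $s(x)\asymp\sqrt\lambda|x|+\lambda^{1/\nu}$ for $x\ne0$, and
$K_n(s)\asymp\sqrt\lambda\,n^{1/\nu}$ because $\lambda\le n$. Since
$M_t\gtrsim\max(t,\sqrt\lambda|g|)$,
$$
N\E\rho(g/M_t)\lesssim n\,\E\min(\lambda g^2/t^2,1)
\lesssim n(\sqrt\lambda/t)^\nu.
$$
Hence $b\asymp\sqrt\lambda\,n^{1/\nu}$, that is,
$$
\E|U_{n,N}-\theta|\asymp n^{1/\nu-1/2}N^{-1/2}.
$$
When $N/n\to\infty$, this is of smaller order than
$\E|\bar Z_N|\asymp N^{1/\nu-1}$, the error obtained from $N$ independent
kernel values. The conclusion of Corollary~\ref{CorDom} therefore fails here,
which shows that the clusters in~\eqref{defV} cannot be dispensed with.

\medskip
For $\nu=3/2$ and $N\sim n^{3/2}$, the three errors are of exact orders
$n^{-1/3}$, $n^{-1/2}$ and $n^{-7/12}$, respectively.

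\begin{thebibliography}{99}

\bibitem{BE} M.~Berman and G.~K. Eagleson. A Poisson limit theorem for
incomplete symmetric statistics. \emph{J. Appl. Probab.}, 20:47--60, 1983.

\bibitem{Blom} G.~Blom. Some properties of incomplete U-statistics.
\emph{Biometrika}, 63:573--580, 1976.

\bibitem{CK} X.~Chen and K.~Kato. Randomized incomplete U-statistics in high
dimensions. \emph{Ann. Statist.}, 47:3127--3156, 2019.

\bibitem{DDMS} A.~R. Dabrowski, H.~G. Dehling, T.~Mikosch, and O.~Sharipov.
Poisson limits for U-statistics. \emph{Stochastic Process. Appl.},
99:137--157, 2002.

\bibitem{DP} A.~D\"urre and D.~Paindaveine. On the consistency of incomplete
U-statistics under infinite second-order moments. arXiv:2112.14666, 2021.

\bibitem{FL} S.~Franz and M.~Leone. Replica bounds for optimization problems
and diluted spin systems. \emph{J. Stat. Phys.}, 111:535--564, 2003.

\bibitem{GLZ} E.~Gin\'e, R.~Lata{\l}a, and J.~Zinn. Exponential and moment
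inequalities for U-statistics. In \emph{High Dimensional Probability II}, pages
13--38. Birkh\"auser, 2000.

\bibitem{HW} L.~Heinrich and W.~Wolf. On the convergence of U-statistics with
stable limit distribution. \emph{J. Multivariate Anal.}, 44:266--278, 1993.

\bibitem{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Jan} S.~Janson. The asymptotic distributions of incomplete
U-statistics. \emph{Z. Wahrsch. Verw. Gebiete}, 66:495--505, 1984.

\bibitem{Ke} Z.~T. Ke. Concentration inequalities for incomplete U-statistics
over arbitrary sampling graphs. arXiv:2607.17048, 2026.

\bibitem{Kl} M.~J. Klass. Precision bounds for the relative error in the
approximation of $E|S_n|$ and extensions. \emph{Ann. Probab.}, 8:350--367,
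1980.

\bibitem{KN97} M.~J. Klass and K.~Nowicki. Order of magnitude bounds for
expectations of $\Delta_2$-functions of nonnegative random bilinear forms and
generalized U-statistics. \emph{Ann. Probab.}, 25:1471--1501, 1997.

\bibitem{KN00} M.~J. Klass and K.~Nowicki. A symmetrization-desymmetrization
procedure for uniformly good approximation of expectations involving arbitrary
sums of generalized U-statistics. \emph{Ann. Probab.}, 28:1884--1907, 2000.

\bibitem{LT} M.~L\"owe and S.~Terveer. A central limit theorem for incomplete
U-statistics over triangular arrays. \emph{Braz. J. Probab. Stat.},
35:499--522, 2021.

\bibitem{Mau} A.~Maurer. Exponential finite sample bounds for incomplete
U-statistics. arXiv:2207.03136, 2022.

\bibitem{Rz} M.~Rzeszut. Weighted and multivariate Johnson--Schechtman
inequalities with application to interpolation theory. arXiv:1906.01448, 2019.

\end{thebibliography}

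\end{document}
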